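# A Staircase of Fundamental Limits for Distribution-Free Matrix Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately an entry of an exchangeable matrix can be predicted when coverage must hold under every missing mechanism. Shao and Zhang (2023) found a fundamental limit where the missing proportion $\varepsilon$ of the target's row reaches the miscoverage level $\alpha$. We show that this is the first of infinitely many limits, located at $\alpha,\alpha/2,\alpha/3,\dots$. For Lipschitz graphons with noise level $\delta$ and $\alpha/(k+1)<\varepsilon<\alpha/k$, the minimax length of a prediction set has order $\delta^{1-1/(k+1)}$ under marginal validity and $\delta^{1-1/k}$ under row-conditional validity. No method is optimal at all missing proportions, although the proportion is observed. We characterize the simultaneously attainable exponents by a bin covering condition, and attain them with a deterministic polynomial-time algorithm.

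## 1 Introduction

### 1.1 Problem set up

Let $A$ be a symmetric $(n+1)\times(n+1)$ matrix with entries in $[-1,1]$, whose diagonal we ignore. We view $[n]=\{1,\dots,n\}$ as the old nodes of a weighted network and $n+1$ as a new node. The *target* $A_{n+1,n}$ is never observed. A symmetric binary matrix $M$ marks the other missing entries, and counts of missing entries always exclude the target.

**Assumption 1 (Exchangeability).** $A_{i,t}=W(\zeta,\xi_i,\xi_t,U_{i,t})$, where $\zeta$, the $\xi_i$ and the $U_{i,t}=U_{t,i}$ are i.i.d. Uniform$(0,1)$, and $W$ is measurable and symmetric in its two middle arguments.

A *mechanism* is any conditional law of $M$ given these variables. A *method* maps $M$, the observed entries and possibly independent randomness to a set $\mathcal I\subseteq[-1,1]$. We write $|\cdot|$ for the Lebesgue measure ("length") of a set of reals and for the size of a finite set.

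**Definition 1.1 (Validity; Shao and Zhang, 2023).** A method is *marginally valid* if $\mathbb P(A_{n+1,n}\in\mathcal I)\ge1-\alpha$ for every $W$ and every mechanism. It is *row-conditionally valid* if this holds with $\xi_{n+1}$ fixed at any $u\in[0,1]$.

### 1.2 Measuring accuracy

Validity is required for all exchangeable matrices. We measure length on the model

$$A_{i,t}=f(\xi_i,\xi_t)+e_{i,t},\qquad e_{i,t}=e_{t,i}\overset{\text{i.i.d.}}\sim\text{Uniform}(-\delta,\delta).\tag{1}$$

Here $f$ belongs to the class $\mathcal F$ of symmetric functions that are bounded by $1/2$ and 1-Lipschitz in each argument. We work with $n\ge3$ and

$$(\log n)/n\le\delta\le\delta_0,\tag{2}$$

where $\delta_0$ is a sufficiently small constant. Methods may use $\delta$.

A mechanism has *rate* $\varepsilon$ if it always deletes at most $\varepsilon n$ entries of row $n+1$ and, within $A_{[n],[n]}$, at most $\delta n$ entries of row $n$ and at most $\omega n$ entries of any row. The constant $\omega>0$ is fixed in Section 3.1. Our lower bounds delete nothing from $A_{[n],[n]}$. Set

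$$L(\mathcal I;\varepsilon)=\sup\big\{\mathbb E|\mathcal I|:\ f\in\mathcal F,\ \text{mechanism of rate }\varepsilon\big\}.$$

Constants may depend on $\alpha$ and the rates, but not on $n$ or $\delta$. The noise alone forces $L(\mathcal I;\varepsilon)\ge2(1-\alpha)\delta$ for every valid method, so we call $\delta$ the *oracle order*.

### 1.3 Related work

Shao and Zhang (2023) posed this problem and gave row-conditionally valid methods. Their Fundamental Limit Theorem (Theorem 3.4) concerns a missing proportion of at least $\alpha$. Below that proportion they give no minimax bounds on length, and they ask how far the conservativeness of their stability-based algorithm can be reduced. Other work on conformal prediction for matrices restricts the mechanism. Gui et al. (2023) sample entries independently, Du et al. (2025) take $M$ independent of $A$, and Lunde et al. (2026) take $(A,M)$ jointly exchangeable.

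An arbitrary mechanism may treat the target's column specially, which connects the problem to instance-targeted poisoning. Hanneke et al. (2022) and Chornomaz et al. (2025) determine error rates for binary classification under such attacks. We borrow from their lower bounds the idea of spending the whole budget on the part of the data that contains the target. Their rates hold up to constant or logarithmic factors, whereas here a constant factor in $\varepsilon$ changes the exponent of the length. Zargarbashi et al. (2024) and Scholten and Günnemann (2024) certify conformal sets against poisoning. Ma et al. (2026) study adaptation to unknown missingness parameters in confidence intervals for a mean.

Our algorithm combines neighborhood smoothing (Zhang et al., 2017) with the ball-growing argument of Awerbuch (1985). Trade-offs with exponent $1/k$ are familiar from that argument and from distance oracles (Thorup and Zwick, 2005). Altering a model on a null set to exploit conditional validity follows Vovk (2012) and Lei and Wasserman (2014).

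### 1.4 Our contributions

First, we find the minimax length at every missing rate other than the thresholds $\alpha/k$. Row-conditional sets already fail to shrink once $\varepsilon>\alpha/2$, and the oracle order is unattainable at every $\varepsilon>0$.

Second, we separate the two validity types by a power of $\delta$. Row-conditional validity costs exactly one step of the staircase.

Third, we determine which exponents one method can attain at several missing rates at once, and give an algorithm that attains them.

## 2 Understanding the problem

### 2.1 Which lengths are attainable?

Fix rates $0<\varepsilon_1<\dots<\varepsilon_J<1$ and exponents $0\le\gamma_1\le\dots\le\gamma_J<1$.

**Assumption 2 (No ties).** No sum of rates, with repetition allowed, equals $\alpha$.

**Definition 2.1.** The exponents are *attainable* under a validity type if there are $C,\delta_0>0$ such that, for all $(n,\delta)$ satisfying (2), some valid method has $L(\mathcal I;\varepsilon_j)\le C\delta^{1-\gamma_j}$ for every $j$.

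A *cover* is a list of indices $j_0\le j_1\le\dots\le j_m$, with $m\ge0$, such that $\varepsilon_{j_0}+\dots+\varepsilon_{j_m}>\alpha$.

**Theorem 2.1 (Attainable exponents).** *Under Assumption 2, the exponents are attainable with marginal validity if and only if*

$$\gamma_{j_0}+\gamma_{j_1}+\dots+\gamma_{j_m}\ge1\quad\text{for every cover.}\tag{C1}$$

*They are attainable with row-conditional validity if and only if*

$$\gamma_{j_1}+\dots+\gamma_{j_m}\ge1\quad\text{for every cover.}\tag{C2}$$

Condition (C1) is dual feasibility in the linear program for covering bins of size $\alpha$ with items of sizes $\varepsilon_j$. Condition (C2) gives no credit for the smallest item in each bin. For a single rate, the bounds match up to constants.

**Corollary 2.1 (The staircase).** *Suppose $\alpha/\varepsilon$ is not an integer, and let $k=\lfloor\alpha/\varepsilon\rfloor$. Under (2),*

$$\inf_{\mathcal I\text{ marginally valid}}L(\mathcal I;\varepsilon)\asymp\delta^{1-\frac1{k+1}},\qquad \inf_{\mathcal I\text{ row-conditionally valid}}L(\mathcal I;\varepsilon)\asymp\delta^{1-\frac1{\max(k,1)}}.$$

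At 90% coverage, the first steps are as follows.

| Missing rate in the new row | Marginal | Row-conditional |
|---|---|---|
| $\varepsilon>1/10$ | $1$ | $1$ |
| $1/20<\varepsilon<1/10$ | $\delta^{1/2}$ | $1$ |
| $1/30<\varepsilon<1/20$ | $\delta^{2/3}$ | $\delta^{1/2}$ |
| $1/40<\varepsilon<1/30$ | $\delta^{3/4}$ | $\delta^{2/3}$ |

One might hope to count the missing entries and run the method that is optimal for that count. This destroys validity, because the mechanism then chooses which method is run.

**Corollary 2.2 (No adaptation to the observed rate).** *If $\varepsilon_1+\varepsilon_2>\alpha$, then under (2) every marginally valid method satisfies $L(\mathcal I;\varepsilon_1)\,L(\mathcal I;\varepsilon_2)\gtrsim\delta$.*

For example, let $\alpha=0.1$. A method that is optimal at rate 9% has length at least of order $\delta^{1/2}$ at rate 1.5%, where the optimum is $\delta^{6/7}$. Compromises exist: $\gamma_j=\varepsilon_j/\alpha$ satisfies (C1) when $\varepsilon_J<\alpha$, and $\gamma_j=\varepsilon_j/(\alpha-\varepsilon_j)$ satisfies (C2) when $\varepsilon_J<\alpha/2$.

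### 2.2 Blind versus arbitrary mechanisms

Call a mechanism *blind* if $M$ agrees, off the target, with a mask $M'$ such that the law of $(A,M')$ given $\xi_{n+1}$ is invariant under permutations of $[n]$. A blind mechanism may depend on the missing values, for instance by deleting the largest entries. It cannot single out column $n$.

**Theorem 2.2 (No staircase for blind mechanisms).** *Let $\varepsilon<\alpha$ and assume (2). Some method has row-conditional coverage at least $1-\alpha$ for every $W$ and every blind mechanism, and satisfies $L(\mathcal I;\varepsilon)\lesssim\delta$.*

All our lower bounds on length hold under blind mechanisms. Hence the staircase is the price of guarding against a mechanism that singles out the target, and a valid method pays it even when the actual mechanism does not.

## 3 Our method and theoretical justifications

### 3.1 General framework: stable neighborhoods

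Impose Assumption 2. Let $a$ be the largest sum of rates below $\alpha$, allowing repetition and the empty sum, and put $\kappa=(\alpha-a)/2$. Set $\Delta_j=\varepsilon_j+2\omega$ and

$$\mathcal R=\{3\omega+\Delta_{j_1}+\dots+\Delta_{j_s}:\ s\ge0,\ \varepsilon_{j_1}+\dots+\varepsilon_{j_s}<\alpha\}.$$

This set is finite. Since $a<(1-\kappa)\alpha$, we can fix $\omega>0$ so small that

$$\frac{\max\mathcal R+\omega}{1-\kappa}\le\alpha-\omega.\tag{3}$$

The method has two tuning parameters, $h>0$ and $K\ge1$. For distinct nodes $v,i$, let

$$\rho(v,i)=n^{-1}\,\#\{t\notin\{v,i\}:|A_{v,t}-A_{i,t}|>h\}.$$

Define $\widehat\rho(v,i)$ in the same way, counting only columns in which both entries are observed. The complete and observed neighborhoods are

$$N_v(r)=\{i\in[n+1]\setminus\{v\}:\rho(v,i)\le r\},\qquad \widehat N_v(r)=\{i\in[n]\setminus\{v\}:\widehat\rho(v,i)\le r\}.$$

Deletions make rows look closer than they are. We therefore look for a radius at which the neighborhood grows slowly.

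**Definition 3.1.** A radius $r$ is *$j$-stable* for $v$ if $|N_v(r)|\ge n/K$ and $|N_v(r+\Delta_j)|\le K^{\gamma_j}|N_v(r)|$.

**Lemma 3.1.**

*(a) Under (C1), if $|N_v(3\omega)|\ge n/K$, then some $r\in\mathcal R$ is $j$-stable for $v$ for all $j$.*

*(b) Under (C2), if $|N_v(3\omega+\Delta_{j_0})|\ge n/K$, then some $r\in\mathcal R$ is $j$-stable for $v$ for all $j\ge j_0$.*

The stable radius depends only on the complete matrix, so the mechanism cannot influence it. We cannot compute it, but we can try every radius in $\mathcal R$.

### 3.2 A fast algorithm

**Algorithm 1 (Neighborhood voting).**

1. Let $j$ be the smallest index such that row $n+1$ has at most $\varepsilon_jn$ missing entries. Return $[-1,1]$ unless $j$ exists and both conditions below hold.
   - (i) Within $A_{[n],[n]}$, every row has at most $\omega n$ missing entries, and row $n$ has at most $\kappa n/(2K)$.
   - (ii) $|\widehat N_v(0)|\ge n/K$ for every $v\in[n+1]$.
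2. For $r\in\mathcal R$, let $V_r(y)$ count the $i\in\widehat N_{n+1}(r)\setminus\{n\}$ for which $A_{i,n}$ is observed and $|y-A_{i,n}|\le h$. Return

$$\mathcal I=\Big\{y\in[-1,1]:\ V_r(y)\ge\tfrac\kappa2K^{-\gamma_j}|\widehat N_{n+1}(r)|\ \text{ for some }r\in\mathcal R\Big\}.$$

The output is a finite union of intervals and takes $O(n^3)$ operations to compute.

**Theorem 3.1 (Finite-sample validity).** *Let $n\ge1/\omega$, $h>0$ and $K\ge1$. Algorithm 1 is marginally valid under (C1) and row-conditionally valid under (C2). Whenever it reaches Step 2, $|\mathcal I|\le4|\mathcal R|\,hK^{\gamma_j}/\kappa$.*

**Theorem 3.2 (Length).** *Under (2), Algorithm 1 with $K=\kappa/(4\delta)$ and $h=(2+16/\kappa)\delta$ satisfies $L(\mathcal I;\varepsilon_j)\lesssim\delta^{1-\gamma_j}$ for every $j$.*

### 3.3 Fundamental limit

Suppose the new row has independent levels on several blocks of columns, with $q_l$ possible levels on block $l$. A mechanism can erase whichever block contains the target. If the blocks have total mass above $\alpha$, the method cannot give up on all of them. The Lipschitz condition leaves room for about $1/\delta$ combinations of levels.

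For marginal validity, the graphon must contain every combination. For row-conditional validity, the new row may be exceptional, and the graphon need only contain what remains visible after one block is erased. This accounts for the extra step.

**Theorem 3.3 (Fundamental limit).** *Let $\varepsilon^{(0)},\dots,\varepsilon^{(m)}\in(0,1)$ have sum greater than $\alpha$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\delta\le1/2$, and let $q_0,\dots,q_m$ be positive integers. Consider either scenario:*

*(a) marginal validity is required, and $\delta\prod_lq_l\le c$;*

*(b) row-conditional validity is required, and $\delta q_l\le c$ and $\delta\prod_{l'\ne l}q_{l'}\le c$ for every $l$.*

*Then there are $f\in\mathcal F$ of rank at most $2(m+1)$ and blind mechanisms $M^0,\dots,M^m$, where $M^l$ deletes at most $\varepsilon^{(l)}n$ entries, all in row $n+1$, such that every valid method has*

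$$\mathbb E_{f,M^l}|\mathcal I|\ge c\,q_l\,\delta\quad\text{for some }l.$$

**Remark 3.1.** The graphon does not depend on the method, so the bound also holds for methods designed with knowledge of $f$. For $\varepsilon>\alpha/2$, a graphon of rank at most four forces constant row-conditional length. The bound applies to the full conformal method of Shao and Zhang (2023) with any symmetric score, and to their Algorithm 2 with any valid stability bound.

## 4 Discussion

Better scores or stability bounds can reduce the length of a valid set to the orders in Corollary 2.1, and no further. Recovering the oracle order on $\mathcal F$ requires an assumption on the mechanism, and blindness suffices for every $\varepsilon<\alpha$.

Theorem 3.1 uses no smoothness. It gives length $O(hK^{\gamma_j})$ whenever each row has $n/K$ approximate copies, as in block models or higher-dimensional latent spaces. Our matching bounds do not cover the thresholds $\varepsilon=\alpha/k$, noise below $(\log n)/n$, or a constant missing proportion in row $n$. The optimal exponents for smoother graphons also remain open.

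## Supplemental Material: proofs

### A.1 Proof of Lemma 3.1

In (a), start at $r=3\omega$ with an empty list of indices. In (b), start at $r=3\omega+\Delta_{j_0}$ with the list $(j_0)$, and permit only indices $j\ge j_0$. Condition (C2) rules out one-element covers, so $\varepsilon_{j_0}<\alpha$. In both cases the starting radius lies in $\mathcal R$ and $|N_v(r)|\ge n/K$.

While $r$ fails to be $j$-stable for some permitted $j$, append $j$ to the list and replace $r$ by $r+\Delta_j$. This multiplies $|N_v(r)|$ by more than $K^{\gamma_j}$.

Suppose the listed rates ever sum to more than $\alpha$. The sorted list is then a cover, whose smallest index in case (b) is $j_0$. By (C1) or (C2), the exponents of the appended indices sum to at least 1. Thus $|N_v(r)|>K\cdot n/K=n$, which is impossible. Each step adds at least $\varepsilon_1$ to the sum, so the process stops. By Assumption 2 it stops at a radius in $\mathcal R$. ∎

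### A.2 Proof of Theorem 3.1

**Length.** We have $\int V_r(y)\,dy\le2h|\widehat N_{n+1}(r)|$, and $\widehat N_{n+1}(r)$ is nonempty by (ii). By Markov's inequality, each radius contributes length at most $4hK^{\gamma_j}/\kappa$.

**Bad columns.** For $r\in\mathcal R$ with $N_v(r)\neq\emptyset$, let $\mathrm{Bad}_v(r)$ be the set of columns $t\ne v$ such that fewer than $\kappa|N_v(r)|$ rows $i\in N_v(r)\setminus\{t\}$ satisfy $|A_{v,t}-A_{i,t}|\le h$.

Each $i\in N_v(r)$ goes uncounted in at most $rn+1$ columns, including $t=i$. In each bad column, more than $(1-\kappa)|N_v(r)|$ rows go uncounted. Double counting and (3) give

$$|\mathrm{Bad}_v(r)|\le\frac{rn+1}{1-\kappa}\le(\alpha-\omega)n.\tag{4}$$

**A condition for coverage.** The algorithm can miss the target only if it reaches Step 2. Suppose it does so with index $j$. Counting the columns with an unobserved entry shows that, for distinct $v,i\in[n]$,

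$$0\le\rho(n+1,i)-\widehat\rho(n+1,i)\le\varepsilon_j+\omega+\tfrac1n\le\Delta_j,\qquad \rho(v,i)-\widehat\rho(v,i)\le2\omega+\tfrac1n\le3\omega.\tag{5}$$

In particular, $N_{n+1}(r)\subseteq\widehat N_{n+1}(r)\subseteq N_{n+1}(r+\Delta_j)$. If $r\in\mathcal R$ is $j$-stable for $n+1$ and $n\notin\mathrm{Bad}_{n+1}(r)$, then by (i),

$$V_r(A_{n+1,n})\ge\kappa|N_{n+1}(r)|-\frac{\kappa n}{2K}\ge\frac\kappa2|N_{n+1}(r)|\ge\frac\kappa2K^{-\gamma_j}|\widehat N_{n+1}(r)|.\tag{6}$$

So the target is covered.

**Row-conditional validity.** Let $j_0$ be the smallest index with $|N_{n+1}(3\omega+\Delta_{j_0})|\ge n/K$. Let $r$ be the smallest radius provided by Lemma 3.1(b), and set $Q=\mathrm{Bad}_{n+1}(r)$. If $j_0$ does not exist, set $Q=\emptyset$.

The set $Q$ depends only on $A$ and is equivariant under permutations of $[n]$. Given $\xi_{n+1}=u$, the law of $A$ is invariant under these permutations. Hence (4) gives $\mathbb P(n\in Q\mid\xi_{n+1}=u)\le\alpha$.

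If Step 2 is reached with index $j$, then (ii) and (5) show that $j_0$ exists and $j_0\le j$. Thus $r$ is $j$-stable, and by (6) a miss implies $n\in Q$.

**Marginal validity.** Call a node $v$ *regular* if $|N_v(3\omega)|\ge n/K$. For such $v$, let $r_v$ be the smallest radius provided by Lemma 3.1(a). If two or more nodes are irregular, set $Q=\emptyset$. Otherwise let $Q$ consist of the ordered pairs $(v,t)$ of distinct nodes such that $v$ is irregular or $t\in\mathrm{Bad}_v(r_v)$. By (4),

$$|Q|\le n+(n+1)(\alpha-\omega)n\le\alpha n(n+1).$$

This set is equivariant under permutations of $[n+1]$, so $\mathbb P((n+1,n)\in Q)\le\alpha$.

If Step 2 is reached, (ii) and (5) show that every old node is regular. By (6), a miss then implies $(n+1,n)\in Q$. ∎

### A.3 Proof of Theorem 3.2

Take $\delta_0\le\min(\omega,\kappa/16)$, so that $n\ge1/\omega$ and $K\ge1$. Put $p=4/K=16\delta/\kappa$, which lies in $[32\delta,1]$.

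Given $\xi_v$, each other old node $i$ independently satisfies $|\xi_i-\xi_v|\le p$ with probability at least $p$. By Chernoff's bound and (2),

$$\mathbb P(\text{fewer than }np/4\text{ such nodes exist})\le e^{-np/16}\le n^{-2}.\tag{7}$$

Each such node has $|A_{v,t}-A_{i,t}|\le p+2\delta=h$ for all $t\notin\{v,i\}$. It therefore belongs to $\widehat N_v(0)$, whatever is deleted. So (ii) fails with probability at most $(n+1)/n^2\le2\delta$.

Under a mechanism of rate $\varepsilon_j$, condition (i) holds because $\kappa n/(2K)=2\delta n$. The index chosen in Step 1 is at most $j$. By Theorem 3.1,

$$\mathbb E|\mathcal I|\le4|\mathcal R|hK^{\gamma_j}/\kappa+4\delta\lesssim\delta^{1-\gamma_j}.\qquad∎$$

### A.4 Proof of Theorem 3.3

**Step 1: column blocks.** Choose $b_l\in(0,\varepsilon^{(l)})$ with $b:=\sum_lb_l\in(\alpha,1)$. Choose $\eta\in(0,1)$ so small that

$$b_l+2\eta<\varepsilon^{(l)},\qquad b+2(m+1)\eta<1,\qquad\theta b>\alpha,$$

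where $\theta=(1-\eta)(1-2(m+1)\eta)$.

Fill $[0,1]$ with intervals $B_0,H_0,\dots,B_m,H_m$, each followed by a gap of length $\eta$. Here $|B_l|=b_l$, and the $H_l$ have a common length $\lambda>0$. Define

$$\varphi_l(v)=\big(1-\operatorname{dist}(v,B_l)/\eta\big)_+,\qquad\varphi=(\varphi_0,\dots,\varphi_m),\qquad S_l=\{\varphi_l>0\}.$$

Then $\varphi$ equals the $l$th unit vector on $B_l$ and vanishes on every $H_l$. Also $|S_l|\le b_l+2\eta<\varepsilon^{(l)}$.

**Step 2: the graphon.** Consider the grid and its faces

$$X=\prod_{l=0}^m\{0,2\delta,\dots,2\delta(q_l-1)\},\qquad X_l=\{x\in X:x_l=0\}.$$

Each of these grids can be listed in snake order, so that consecutive points differ by $2\delta$ in one coordinate.

We build $g:[0,1]\to\mathbb R^{m+1}$ by *placing* grids on intervals. To place a grid $Z$ on an interval $T$, cut $T$ into $|Z|$ equal cells and shrink each about its center by the factor $1-\eta$. Call the shrunken cells *plateaus*, and let $g$ equal the $s$th point of $Z$ on the $s$th plateau.

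In scenario (a), place $X$ on each of the $2(m+1)$ intervals. In scenario (b), place $X_l$ on $H_l$ for each $l$. Interpolate linearly between successive plateaus, and extend $g$ by constants to the ends of $[0,1]$. Put

$$f(u,v)=\langle g(u),\varphi(v)\rangle+\langle g(v),\varphi(u)\rangle.$$

In both scenarios $\delta q_l\le c$ for all $l$, and $\delta|Z|\le c$ for each placed grid. So every coordinate of $g$ is bounded by $2c$. Its slope is at most $2\delta|Z|/(\eta|T|)\le2c/(\eta|T|)$ between plateaus of one interval $T$, and at most $2c/\eta$ between plateaus of different intervals. Each $\varphi_l$ is bounded by 1 and is $(1/\eta)$-Lipschitz. Hence $f\in\mathcal F$ when $c$ is small enough, and $f$ has rank at most $2(m+1)$.

**Step 3: a uniformly random new row.** In scenario (a), generate $A$ from (1) and let $E$ be the event that $\xi_{n+1}$ lies on a plateau. Then $\mathbb P(E)=\theta$. Set $x=g(\xi_{n+1})$ and $z=\varphi(\xi_{n+1})$. Given $E$, the vector $x$ is uniform on $X$ and independent of which interval contains $\xi_{n+1}$. It is therefore independent of $z$.

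In scenario (b), for $x\in X$ let $f_x$ agree with $f$ except that

$$f_x(1,v)=f_x(v,1)=\langle x,\varphi(v)\rangle.$$

For small $c$, model (1) with $f_x$ satisfies Assumption 1. Draw $x$ uniformly from $X$, and generate $A$ from $f_x$ with $\xi_{n+1}=1$. Let $E$ be the sure event and set $z=0$. Row-conditional validity applies for each $x$, and hence on average over $x$.

In both experiments, coverage is at least $1-\alpha$ under every mechanism and $\mathbb P(E)\ge\theta$. The event $E$ is independent of $\xi_1,\dots,\xi_n$ and the noise. Given $E$,

$$A_{n+1,t}=\langle x,\varphi(\xi_t)\rangle+\langle g(\xi_t),z\rangle+e_{n+1,t},\tag{8}$$

where $x$ is uniform on $X$ and independent of $z$, of $\xi_1,\dots,\xi_n$ and of the noise.

**Step 4: erasing the target's block.** Let $\mathcal I^l$ be the method's output when the entries $(n+1,t)$ with $\xi_t\in S_l$ are deleted. Put

$$Y_l=\min\{1,\ |\mathcal I^l|/(2\delta q_l)\}.$$

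Given $E$, the data defining $\mathcal I^l$ involve neither $x_l$ nor $e_{n+1,n}$, by (8). On $E\cap\{\xi_n\in B_l\}$, the target equals $x_l+e_{n+1,n}+\langle g(\xi_n),z\rangle$.

Condition on $E$, on $z,\xi_1,\dots,\xi_n$, on the other coordinates of $x$, on the other noise variables and on the method's randomness. Then $\mathcal I^l$ is fixed, while $x_l+e_{n+1,n}$ is uniform on an interval of length $2\delta q_l$. Therefore

$$\mathbb P(A_{n+1,n}\in\mathcal I^l,\ E,\ \xi_n\in B_l)\le\mathbb EY_l.$$

Apply validity to the mechanism that performs the $l$th deletion when $\xi_n\in B_l$, and deletes nothing when $\xi_n\notin\bigcup_lB_l$. This gives

$$\alpha\ge\sum_l\mathbb P(A_{n+1,n}\notin\mathcal I^l,\ E,\ \xi_n\in B_l)\ge\theta b-\sum_l\mathbb EY_l.$$

So some $l$ has $\mathbb EY_l\ge c_1:=(\theta b-\alpha)/(m+1)$.

**Step 5: returning to $f$.** In scenario (a), this expectation is already taken under $f$.

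In scenario (b), generate $A$ from $f$ and condition on $\xi_{n+1}$ lying on a plateau of $H_l$. This event has probability $(1-\eta)\lambda$. Given it, $\varphi(\xi_{n+1})=0$ and $g(\xi_{n+1})$ is uniform on $X_l$. The data defining $\mathcal I^l$ do not involve the $l$th coordinate of this vector, so they have exactly the same law as in Step 3. In both scenarios, therefore,

$$\mathbb E_fY_l\ge c_2:=(1-\eta)\lambda c_1.$$

Let $M^l$ perform the $l$th deletion if $\#\{t\in[n]:\xi_t\in S_l\}\le\varepsilon^{(l)}n$, and delete nothing otherwise. This mechanism is blind. By Chebyshev's inequality, the second case has probability at most $c_2/2$ for $n\ge n_0$. Since $Y_l\le1$,

$$\mathbb E_{f,M^l}|\mathcal I|\ge2\delta q_l(c_2-c_2/2)=c_2q_l\delta.$$

Taking $c\le c_2$ completes the proof. ∎

If row-conditional validity is required only for almost every $u$, alter $f$ on $[1-\tau,1]$ in Step 3 and condition on $\xi_{n+1}$ lying there. An old node falls in that interval with probability at most $n\tau$. Letting $\tau\to0$ gives the same bound.

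### A.5 Proofs of Theorem 2.1 and its corollaries

**Theorem 2.1.** Sufficiency follows from Theorems 3.1 and 3.2.

For necessity, suppose a cover $j_0\le\dots\le j_m$ violates (C1) or (C2), and let $\Gamma<1$ be the offending sum. Choose $\sigma>0$ with $\Gamma+(m+1)\sigma<1$ and $\gamma_J+\sigma<1$. Set

$$\delta=(\log n)/n,\qquad\varepsilon^{(l)}=\varepsilon_{j_l},\qquad q_l=\lfloor\delta^{-\gamma_{j_l}-\sigma}\rfloor,$$

and let $n\to\infty$.

If (C1) is violated, then $\delta\prod_lq_l\to0$. If (C2) is violated, every sum of all but one of the $\gamma_{j_l}$ is at most $\Gamma$, because $\gamma_{j_0}$ is the smallest. Then $\delta\prod_{l'\ne l}q_{l'}\to0$ and $\delta q_l\to0$ for every $l$.

In either case, Theorem 3.3 shows that every method with the corresponding validity has $L(\mathcal I;\varepsilon_{j_l})\ge\frac c2\delta^{1-\gamma_{j_l}-\sigma}$ for some $l$. This contradicts attainability. ∎

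**Corollary 2.1.** With one rate, every cover has at least $k+1$ elements. Thus (C1) holds for $\gamma_1=1/(k+1)$ when $k\ge1$, and (C2) holds for $\gamma_1=1/k$ when $k\ge2$. In the remaining cases, $[-1,1]$ attains the stated order.

For the lower bounds, use Theorem 3.3 with $m=k$, $\varepsilon^{(l)}=\varepsilon$ and $q_l=\lfloor(c/\delta)^{1/d}\rfloor$. Take $d=k+1$ in scenario (a) and $d=\max(k,1)$ in scenario (b). ∎

**Corollary 2.2.** Put $q_l=\lfloor L(\mathcal I;\varepsilon_{l+1})/(c\delta)\rfloor+1$ for $l=0,1$. The conclusion of Theorem 3.3(a) fails for these integers, so $\delta q_0q_1>c$. Since $L(\mathcal I;\varepsilon_{l+1})\ge2(1-\alpha)\delta$, we also have $q_l\lesssim L(\mathcal I;\varepsilon_{l+1})/\delta$. Combining these bounds proves the claim. ∎

### A.6 Proof of Theorem 2.2

Let $h=34\delta$ and $s=2/(\alpha-\varepsilon)$. Take $\delta_0\le1/32$ so small that (2) implies $n\ge s$ and $7\log n-1>2s$. Let $G$ be the set of $i\in\widehat N_{n+1}(0)\setminus\{n\}$ with $A_{i,n}$ observed.

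If row $n+1$ has at most $\varepsilon n$ missing entries and $|G|>2s$, return the points of $[-1,1]$ within $h$ of a median of $(A_{i,n})_{i\in G}$. Otherwise return $[-1,1]$.

**Coverage.** For $i\in[n]$, let $D_i$ be the set of $t\in[n]\setminus\{i\}$ such that $M'$ marks neither $(n+1,t)$ nor $(i,t)$, and $|A_{n+1,t}-A_{i,t}|>h$.

If $M'$ marks more than $\varepsilon n+1$ entries of row $n+1$, set $Q=\emptyset$. Otherwise let $Q$ contain the columns $t$ such that $M'$ marks $(n+1,t)$, or $D_i=\{t\}$ for more than $s$ rows $i$. Then

$$|Q|\le\varepsilon n+1+n/s\le\alpha n.$$

The set $Q$ is an equivariant function of $(A,M')$, so blindness gives $\mathbb P(n\in Q\mid\xi_{n+1})\le\alpha$.

Suppose the median interval is returned and $n\notin Q$. Then $M'$ does not mark the target. Every $i\in G$ has $D_i\subseteq\{n\}$, and all but at most $s$ have $D_i=\emptyset$. So a strict majority of the values $A_{i,n}$, $i\in G$, lie within $h$ of the target. The median does too, and the target is covered.

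**Length.** Apply (7) with $p=32\delta$. With probability at least $1-n^{-2}$, we have $|\widehat N_{n+1}(0)|\ge8\delta n$. Under a mechanism of rate $\varepsilon$, this gives $|G|\ge7\delta n-1>2s$. Hence $L(\mathcal I;\varepsilon)\le68\delta+2n^{-2}\lesssim\delta$. ∎
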